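# More Players, Fewer Samples: Minimax Equilibrium Learning in Linear Mixture Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Dai, Xiao and Chi (2025) bound by $\widetilde O(Nd^2H^3/\varepsilon^2)$ the number of trajectories needed to learn an approximate equilibrium of an $N$-player Markov game with horizon $H$ and a $d$-dimensional linear mixture kernel. Their accuracy measure is the gain from deviating, averaged over the players. We determine how far this bound can be improved. For small $\varepsilon$, the minimax number of trajectories is
$$\widetilde\Theta\Big(\big(d+d^2\min\{1,H/N\}\big)\,H^3/\varepsilon^2\Big),$$
both for Nash and for coarse correlated equilibria. The complexity therefore decreases with the number of players, and eventually falls below the two-player lower bound by a factor of $d$. If policies may depend on the history, the factor $\min\{1,H/N\}$ becomes $1/N$. The upper bound lets each player respond to its own uncertainty about the model. The lower bound is a constant-sum voting game in which an informed player moves the outcome without being noticed.

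## 1 Introduction

In multi-agent reinforcement learning, a group of players must reach an equilibrium of an environment that none of them knows in advance. Additional players usually make this harder. The joint action space grows, and each player brings further deviations that have to be ruled out. Much of the theory of Markov games aims to keep this cost polynomial.

Function approximation removes the dependence on the number of joint actions. Under the linear mixture model, the value-incentivized algorithm VMG of Yang et al. (2025) has a stated guarantee of $\widetilde O(Nd^2H^3/\varepsilon^2)$ trajectories. The factor $N$ arises because every round tests one deviation per player. For fixed $N$, the authors compare this with the two-player lower bound of Chen et al. (2022).

That comparison says little when $N$ grows. VMG is evaluated by the *average* of the players' deviation gains, so padding a two-player instance with idle players gives a lower bound of only $d^2H^3/(N^2\varepsilon^2)$. This leaves a gap of $N^3$, and it does not even settle the direction of the dependence on $N$. We ask:

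> *When all players share one unknown model, how does the cost of learning an equilibrium depend on their number?*

### 1.1 Contribution

We answer the question up to logarithmic factors, under the model and the gap of Yang et al. Put
$$\kappa=\begin{cases}\min\{1,H/N\}&\text{for Markov policies},\\ 1/N&\text{for history-dependent policies}.\end{cases}\tag{1}$$

- **Upper bound.** There is an algorithm that executes one product policy per episode and has expected regret $\widetilde O\big(\sqrt{(d+\kappa d^2)H^3K}+d^2H^2\big)$ over $K$ episodes (Theorem 1). This holds for any amount of KL regularization. The leading term of its sample complexity is smaller than that of VMG by a factor of order $N\min\{d,1/\kappa\}$.
- **Lower bound.** For $\varepsilon<cN^{-3/2}$, every algorithm needs $\Omega\big((d+\kappa d^2)H^3/\varepsilon^2\big)$ trajectories, even if it may return a correlated policy (Theorem 2). Markov equilibria can thus be harder to learn than history-dependent ones by a factor of order $H$.
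- **Equilibrium selection matters.** If VMG's solver returns pure equilibria, no tuning improves on $d^2H^3/\varepsilon^2$, however large $N$ is (Proposition 1).

| Source | Setting | Trajectories for small $\varepsilon$, up to logarithms |
|---|---|---|
| Chen et al. (2022) | two-player zero-sum, $d\ge H$ | $d^2H^3/\varepsilon^2$, tight |
| Yang et al. (2025) | $N$ players, Markov | $Nd^2H^3/\varepsilon^2$, upper bound |
| This paper | $N$ players, Markov | $(d+d^2\min\{1,H/N\})H^3/\varepsilon^2$, tight |
| This paper | $N$ players, history-dependent | $(d+d^2/N)H^3/\varepsilon^2$, tight |

The results are statistical. Our algorithm is not computationally efficient, its guarantee is in expectation, and our hard instances have large action sets.

### 1.2 Related work

**Linear function approximation.** The regret rate $d\sqrt{H^3K}$ is tight for linear mixture MDPs (Zhou et al., 2021) and for two-player zero-sum linear mixture games (Chen et al., 2022). Li et al. (2026) recently attained it for two-player zero-sum linear Markov games, which form a different model. The closest work is Yang et al. (2025), which extends the value-biased estimation of Liu et al. (2023) to many players. We quote its bound as stated and do not use it in our proofs.

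**General-sum Markov games.** Song et al. (2022), Cui et al. (2023) and Dai et al. (2024) avoid exponential dependence on $N$ for coarse correlated equilibria. These works control the gain of the *worst* player. That gap cannot become easier as $N$ grows, since idle players can always be added.

**Posterior sampling.** Li and Luo (2024) and Goo and Hong (2026) analyze posterior sampling in linear mixture MDPs. Xiong et al. (2022) and Qiu et al. (2023) treat zero-sum Markov games, and Abe et al. (2026) study equilibrium play in a single shared posterior draw. We use the information-theoretic accounting of Russo and Van Roy (2016), and the minimax conversion of Bayesian guarantees used by Bubeck et al. (2015). The new ingredient is a concentration bound *across the players* (Lemma 2).

**Influence and hidden information.** Al-Najjar and Smorodinsky (2000) show that independent players have small average influence on a collective outcome. Lemma 2 is a statistical relative of this principle. Our lower bound borrows the idea of an insider who hides in noise from Kyle (1985). Enforcing uniform play through zero-sum side bets is a variant of the matching-pennies gadgets of Daskalakis et al. (2009).

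### 1.3 Paper organization and notation

Section 2 gives the algorithm and its guarantee, Section 3 gives the lower bounds, and Section 4 concludes. All proofs are in the appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|v\|_A^2=v^\top Av$. The operator norm is $\|\cdot\|$. For a kernel $P$, we put $Pv(x)=\sum_{s'}P(s'|x)v(s')$. The squared Hellinger distance is $D^2(p,p')=\sum_s(\sqrt{p(s)}-\sqrt{p'(s)})^2\le2$, and $d_{\rm Ham}$ is the Hamming distance. The letters $c,C$ denote positive absolute constants.

## 2 Learning with Many Players

### 2.1 Problem setting

**Markov game.** There are $N$ players, finite state and action sets, and a horizon $H$. The initial law $\rho$ and the rewards $r_h^n(s,\mathbf a)\in[0,1]$ are known. We abbreviate $x=(s,\mathbf a)$.

Given $\beta\ge0$ and reference policies $\pi_{\rm ref}^n$, a joint Markov policy $\pi$ with marginals $\pi^n$ has value
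$$V_n^\pi=\mathbb E\sum_{h=1}^H\Big[r_h^n(x_h)-\beta\,\mathsf{KL}\big(\pi_h^n(\cdot|s_h)\,\|\,\pi_{{\rm ref},h}^n(\cdot|s_h)\big)\Big].$$
Let $V_n^{\star,\pi^{-n}}$ be the best value that player $n$ can obtain by acting independently while the others follow their joint marginal $\pi^{-n}$. Following Yang et al., we set
$$\mathsf{Gap}(\pi)=\frac1N\sum_{n=1}^N\big(V_n^{\star,\pi^{-n}}-V_n^\pi\big).$$
A policy with gap at most $\varepsilon$ is an $\varepsilon$-coarse correlated equilibrium ($\varepsilon$-CCE). If it is a product policy, it is an $\varepsilon$-Nash equilibrium ($\varepsilon$-NE), and every summand is nonnegative.

The next assumption combines Assumptions 4 and 5 of their paper.

**Assumption 1 (linear mixture model).** The kernels are $P_{\theta,h}(s'|x)=\phi_h(x,s')^\top\theta_h$. The map $\phi_h$ is known, each of its $d$ coordinates is a transition kernel, and $\|\phi_h(x,s')\|_2\le1$. The true parameter $\theta^\star$ lies in a known set $\Theta=\prod_h\Theta_h$. Every $\theta\in\Theta$ defines valid kernels and satisfies $\|\theta_h\|_2\le\sqrt d$.

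**History-dependent policies.** We say that a game has *perfect recall* if $s_{h+1}$ determines $x_h$. Recording the whole history in the state produces such a game and preserves Assumption 1 with the same $d$. The Markov policies and deviations of the new game are the history-dependent ones of the old game.

We therefore work with Markov policies throughout. We may take $\kappa=\min\{1,H/N\}$ in any game, and $\kappa=1/N$ under perfect recall.

**Goal.** In each of $K$ episodes, the learner controls all players and observes one trajectory. If it executes $\pi_1,\dots,\pi_K$, its regret is $\mathsf{Regret}(K)=\sum_k\mathsf{Gap}(\pi_k)$. For sample complexity, it may explore arbitrarily and then return a policy $\widehat\pi$, with the aim that $\mathbb E\,\mathsf{Gap}(\widehat\pi)\le\varepsilon$.

### 2.2 Algorithm development

Let $q$ be a finitely supported belief on $\Theta$. Informally, each player has a private type drawn from $q$ and best responds as if that type were the true model. We then average out the types to obtain a Markov policy.

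**Definition 1 (posterior equilibrium).** Consider a product Markov policy $\pi$, kernels $\bar P=(\bar P_h)$, and a Markov policy $b^{n,\theta}$ for each player $n$ and each $\theta$ in the support of $q$. Define $N+1$ joint laws of a type $\theta\sim q$ and a trajectory, with expectations $\mathbb E_0,\dots,\mathbb E_N$:

- under $\mathbb Q_0$, the policy $\pi$ is run in the model $P_\theta$;
- under $\mathbb Q_n$ with $n\ge1$, the policy $b^{n,\theta}\times\pi^{-n}$ is run in the model $\bar P$.

The triple $(\pi,\bar P,b)$ is a *posterior equilibrium* if two conditions hold. First, $b^{n,\theta}$ is a best response to $\pi^{-n}$ in the model $P_\theta$, at every state and step. Second,
$$\pi_h^n(\cdot|s)=\mathbb E_n\big[b_h^{n,\theta}(\cdot|s)\mid s_h=s\big],\qquad \bar P_h(\cdot|s,\mathbf a)=\mathbb E_0\big[P_{\theta,h}(\cdot|s,\mathbf a)\mid s_h=s\big]\tag{2}$$
whenever the conditioning event has positive probability.

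**Lemma 1.** A posterior equilibrium exists in which $\beta\,\mathsf{KL}(\pi_h^n(\cdot|s)\|\pi^n_{{\rm ref},h}(\cdot|s))\le H$ for all $n,h,s$. In any posterior equilibrium, $(x_h,s_{h+1})$ has the same law under $\mathbb Q_0,\dots,\mathbb Q_N$.

Put $\iota=\log(2dHK)$. Let $\mathcal N_h\subseteq\Theta_h$ be a maximal set whose points are separated by $1/(\sqrt dH^3K^2)$ in Euclidean norm, and let $\mathcal N=\prod_h\mathcal N_h$. The volume bound gives $\log|\mathcal N_h|\le3d\iota$.

> **Algorithm 1: Posterior equilibrium play**
>
> **Input:** a prior $q_1$ on $\mathcal N$.
>
> **For** $k=1,\dots,K$:
> 1. Select, by a fixed rule, a posterior equilibrium for $q_k$ as in Lemma 1. Call its policy $\pi_k$.
> 2. Execute $\pi_k$ for one episode.
> 3. Obtain $q_{k+1}$ by Bayes' rule. If the trajectory has probability zero under $q_k$, keep $q_k$.

**The benefit of many players.** A single deviator can choose a transition whose uncertain direction is aligned with the error in the model. This freedom is the source of the second factor $d$ in the usual bound $d^2$. In a posterior equilibrium, however, all $N$ deviators visit the same transitions, and one transition cannot be aligned with many independent errors at once.

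A Markov state may forget the past, which allows the players' types to become dependent. The next lemma shows that this costs at most a factor of $H$.

**Lemma 2 (concentration across players).** Fix a posterior equilibrium. Let $Z(\theta)$ be positive semidefinite $d\times d$ matrices with $\mathbb E_qZ\preceq I$ and $\|Z(\theta)\|\le1/\kappa$. Define
$$S_h(x)=\frac1N\sum_{n=1}^N\mathbb E_n[Z(\theta)\mid x_h=x].$$
Then $\mathbb E\operatorname{tr}\exp(S_h(x_h)/2)\le ed$ for every $h$.

### 2.3 Theoretical guarantee

**Theorem 1.** Suppose Assumption 1 holds. Let $\beta\ge0$ and
$$B=C\Big(\sqrt{(d+\kappa d^2)H^3K\,\iota^3}+d^2H^2\iota^3\Big).$$

(a) For every prior $q_1$ on $\mathcal N$, if $\theta^\star\sim q_1$, then Algorithm 1 satisfies $\mathbb E\,\mathsf{Regret}(K)\le B$.

(b) There is a finitely supported distribution over priors such that Algorithm 1, started from a prior drawn from it, satisfies $\mathbb E\,\mathsf{Regret}(K)\le B+4$ for **every** $\theta^\star\in\Theta$.

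Returning one of the policies $\pi_k$ uniformly at random gives a product policy with expected gap at most $\varepsilon$ after
$$\widetilde O\Big(\frac{(d+\kappa d^2)H^3}{\varepsilon^2}+\frac{d^2H^2}{\varepsilon}\Big)\tag{3}$$
trajectories. The first term dominates when $\varepsilon\le\kappa H$.

## 3 Lower Bounds

### 3.1 Problem setting

Throughout this section $\beta=0$ and $d,H\ge3$. Put $M=\lfloor H/3\rfloor\ge H/5$ and $p=\lfloor(d-1)/2\rfloor\ge d/4$. The unknown is a sign array $\sigma\in\{\pm1\}^{M\times p}$ with rows $\sigma_i$.

**Coin games.** Fix $1\le L\le M$ and $\Delta>0$. An episode proceeds as follows.

1. The initial state contains an index $i$, uniform on $[M]$.
2. Steps $1,\dots,L$ have known dynamics. They store in the state a vector $\xi\in[-1,1]^p$ with $\Delta\|\xi\|_1\le1/2$.
3. At step $L+i$, a coin $y\in\{\pm1\}$ with mean $\Delta\langle\sigma_i,\xi\rangle$ is tossed and stored.
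4. Each of the last $M$ steps pays a reward that depends on the stored information.

After step $L$, actions have no effect and the state changes only through the toss. Rewards are zero unless specified.

**These games satisfy Assumption 1 when $\Delta\le1$.** At step $L+i$, let $P^0$ be the kernel that uses a fair coin, and let $P^{j,\pm}$ use a coin of mean $\pm\xi_j$. The true kernel is
$$P^0+\frac\Delta2\sum_{j=1}^p\sigma_{ij}\,(P^{j,+}-P^{j,-}).$$
This uses $2p+1\le d$ kernels, and its squared parameter norm is $1+p\Delta^2/2\le d$. Unused coordinates are copies of a known kernel, with weight zero.

Finally, append to every state an irrelevant label, drawn afresh and uniformly from $[d]$. Every feature coordinate is then at most $1/d$, so $\|\phi_h\|_2\le1$.

### 3.2 Construction of the hard instances

**The guessing game.** This instance gives the term $dH^3/\varepsilon^2$. Take $L=1$. The initial state also contains a uniform $j\in[p]$, and $\xi$ is the $j$-th unit vector. At step 1, each player makes a guess $a^n\in\{\pm1\}$, which is stored. The final reward of player $n$ is $(1+a^ny)/2$ per step.

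**The voting game.** This instance gives the term $\kappa d^2H^3/\varepsilon^2$. Let $N\ge2$ and $L\le\lceil N/2\rceil$. At each of the first $L$ steps, player $n$ chooses a *vote* $v^n\in\{\pm1\}^p$ and a *bet* $E^n$. A bet is any subset of the possible vote arrays $v^{-n}$ of the other players.

The state keeps a tally $U\in\mathbb Z^p$, which starts at zero and is updated by
$$U\leftarrow U+\sum_{n=1}^Nv^n+\zeta.$$
Each coordinate of the noise $\zeta$ is a fresh sum of $N$ independent uniform signs. After $L$ steps, $\xi=\operatorname{clip}(U/R)$, where $R=\lceil3\sqrt{NL}\rceil$ and $\operatorname{clip}$ projects each coordinate onto $[-1,1]$.

Bets are settled as follows. Let $\mathsf U$ be the uniform law on votes. Each player $m\ne n$ pays player $n$ the amount
$$T_{m\to n}=\mathsf U\big(E^n\mid v^l:\ l\le m,\ l\ne n\big)-\mathsf U\big(E^n\mid v^l:\ l<m,\ l\ne n\big)\in[-1,1].$$
These payments have two properties:

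- **(P1)** They telescope: $\sum_{m\ne n}T_{m\to n}=\mathbf 1\{v^{-n}\in E^n\}-\mathsf U(E^n)$.
- **(P2)** With all other arguments fixed, $T_{m\to n}$ averages to zero over a uniform vote $v^m$.

At a voting step, the reward of player $n$ is
$$\frac12+\frac1{2N}\sum_{m\ne n}(T_{m\to n}-T_{n\to m})\in[0,1].$$
Its final reward is $(1+\chi_ny)/2$ per step. Here $\lfloor N/2\rfloor$ players have $\chi_n=1$, equally many have $\chi_n=-1$, and a remaining player has $\chi_n=0$. The game is constant-sum:
$$\frac1N\sum_nV_n^\pi=\frac{L+M}2\qquad\text{for every }\pi.\tag{4}$$

**Why the game is hard.** If the others do not vote independently and uniformly, a player profits by betting. If they do, a player who knows $\sigma$ can shift the tally by order $L$, against noise of order $\sqrt{NL}$. Markov opponents see only the noisy tally, and the informed player can vote so that this tally looks uninformed.

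### 3.3 Theoretical guarantee

**Theorem 2.** Let $d,H\ge3$, $N\ge2$ and $K\ge N^2d^2H^3$. For either policy class in (1), there is a model class satisfying Assumption 1 with the following property. For every algorithm that observes $K$ trajectories and returns a possibly correlated policy $\widehat\pi$ of that policy class, some model satisfies
$$\mathbb E\,\mathsf{Gap}(\widehat\pi)\ge c\sqrt{\frac{(d+\kappa d^2)H^3}{K}}.$$

An algorithm may ignore trajectories, so the theorem can be applied with $\max\{K,N^2d^2H^3\}$ in place of $K$. Together with (3), this gives the main result.

**Corollary 1.** For $\beta=0$, $d,H\ge3$, $N\ge2$ and $\varepsilon<cN^{-3/2}$, the minimax number of trajectories needed for expected gap $\varepsilon$ is
$$\widetilde\Theta\big((d+\kappa d^2)H^3/\varepsilon^2\big).$$
This holds both for product outputs (NE) and for correlated outputs (CCE).

Since $\mathsf{Gap}\le H$, the lower bound also applies to algorithms that succeed with probability $1-\varepsilon/H$. Returning a random iterate shows that the regret in Theorem 1 is optimal for large $K$, up to logarithms.

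**Comparison with VMG.** VMG accepts any equilibrium of its current model. The next result shows that this freedom can forfeit the whole benefit of many players.

**Proposition 1.** For all $N\ge1$, $d,H\ge3$ and $K\ge d^2H$, there is a common-reward model class satisfying Assumption 1 with two properties. Every model has a pure welfare-maximizing NE. Every algorithm that returns a pure policy after $K$ trajectories has $\mathbb E\,\mathsf{Gap}(\widehat\pi)\ge cd\sqrt{H^3/K}$ on some model.

In particular, this applies to VMG with any regularization coefficient when its solver returns those equilibria.

## 4 Conclusion

For the player-averaged gap, the factor $Nd^2$ in the guarantee of Yang et al. can be replaced by $d+d^2\min\{1,H/N\}$, and for small $\varepsilon$ by nothing of lower order. Markov policies begin to benefit from additional players only when $N$ exceeds $H$. History-dependent policies benefit from the start.

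Three questions remain. One is whether a computationally efficient method attains these rates for CCE. Another is the exact rate when $\varepsilon$ is large compared with $N^{-3/2}$. The third is the corresponding law for stationary policies in discounted games.

## Appendix A: Proofs of Main Theorems

### A.1 Auxiliary lemmas

**Lemma 3 (Tropp, 2012, Lemmas 3.4 and 5.8).** Let $X_1,\dots,X_N$ be independent positive semidefinite matrices with $\|X_n\|\le a$. For every $\lambda>0$,
$$\mathbb E\operatorname{tr}\exp\Big(\lambda\sum_nX_n\Big)\le\operatorname{tr}\exp\Big(\frac{e^{\lambda a}-1}{a}\sum_n\mathbb EX_n\Big).$$

**Lemma 4 (Marton, 1986).** For every law $\nu$ on $\{\pm1\}^m$, there is a coupling of $\sigma\sim\nu$ with a uniform $\omega$ such that
$$\mathbb E\,d_{\rm Ham}(\sigma,\omega)\le\sqrt{\tfrac m2\,\mathsf{KL}(\nu\|\mathrm{Unif})}.$$

We also use two facts about best responses. Their value functions lie in $[0,H]$, because the reference policy incurs no penalty. Consequently, a policy of player $n$ that is optimal at every state belongs to the compact convex set
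$$\Pi_n=\big\{\pi^n:\ \beta\,\mathsf{KL}\big(\pi_h^n(\cdot|s)\,\|\,\pi^n_{{\rm ref},h}(\cdot|s)\big)\le H\ \text{ for all }h,s\big\}.$$
For $\beta=0$, this set contains all policies.

### A.2 Proof of Theorem 1

Let $\mathcal D_{k-1}$ denote the first $k-1$ trajectories. Let $x_{k,h}$ be the state and action at step $h$ of episode $k$. Steps 1–5 prove part (a).

**Step 1: decomposing the regret.** Fix $\mathcal D_{k-1}$, and write $(\pi,\bar P,b)$ for the posterior equilibrium of episode $k$. For a player $n$ and a type $\theta$, let $V_h$ be the best-response value function against $\pi^{-n}$ in the model $P_\theta$. Let
$$G_n=\mathbb E_n\sum_h\Big[r_h^n(x_h)-\beta\,\mathsf{KL}\big(b_h^{n,\theta}(\cdot|s_h)\,\|\,\pi^n_{{\rm ref},h}(\cdot|s_h)\big)\Big].$$
Telescoping the Bellman equation under $\mathbb Q_n$ gives
$$\mathbb E_nV_1(s_1)=G_n+\sum_h\mathbb E_n\big[(P_{\theta,h}-\bar P_h)V_{h+1}(x_h)\big].$$
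By Lemma 1, the expected rewards in $G_n$ equal those under $\mathbb Q_0$. By (2) and convexity of the KL divergence, the expected penalties in $G_n$ are at least those under $\mathbb Q_0$. Hence $G_n$ is at most the posterior mean of $V_n^\pi$.

Let $\mathsf E_{k,h}$ denote expectation over the following experiment:

- draw $\mathcal D_{k-1}$ and a uniform player $n$;
- draw $(\theta,x)$ with the law of $(\theta,x_h)$ under $\mathbb Q_n$;
- given these, draw $\theta'$ from the conditional law of the type under $\mathbb Q_0$ given $x_h=x$.

Given $\mathcal D_{k-1}$, we have $\theta\sim q_k$, the variable $x$ is independent of $n$, and $(\theta',x)$ has the law of $(\theta^\star,x_{k,h})$. Moreover, averaging $P_{\theta',h}(\cdot|x)$ over $\theta'$ gives $\bar P_h(\cdot|x)$. We have shown that
$$\mathbb E\,\mathsf{Regret}(K)\le\Xi:=\sum_{k,h}\mathsf E_{k,h}\big|(P_{\theta,h}-\bar P_h)V_{h+1}(x)\big|.\tag{5}$$

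Next we bound the total variance
$$\mathcal V=\sum_{k,h}\mathsf E_{k,h}\operatorname{Var}_{\bar P_h(\cdot|x)}(V_{h+1}),$$
in the manner of Azar et al. (2017). Put $Q_h=r_h^n+P_{\theta,h}V_{h+1}\in[0,H]$. Under $\mathbb Q_n$ we have $0\le V_h(s_h)\le\mathbb E_n[Q_h(x_h)\mid\theta,s_h]$. Shifting the index and using $V_{H+1}=0$,
$$\sum_h\mathbb E_n\operatorname{Var}_{\bar P_h}(V_{h+1})\le\sum_h\mathbb E_n\big[Q_h^2-(\bar P_hV_{h+1})^2\big]\le2H\sum_h\mathbb E_n\big[1+|(P_{\theta,h}-\bar P_h)V_{h+1}|\big].$$
Therefore
$$\mathcal V\le2H(KH+\Xi).\tag{6}$$

**Step 2: measuring the uncertainty.** The objects in this step are used only in the analysis. Fix $h$ and drop it from $\phi_h$, $P_{\vartheta,h}$ and $x_{k,h}$.

Let $\widehat P_k$ be the average of the kernels $P_\vartheta$, $\vartheta\in\mathcal N_h$, weighted by their likelihoods on the first $k-1$ transitions at step $h$. Define
$$\ell_k(\vartheta,x)=D^2\big(P_\vartheta(\cdot|x),\widehat P_k(\cdot|x)\big),\qquad \mathcal C_k=\Big\{\vartheta\in\mathcal N_h:\sum_{i<k}\ell_i(\vartheta,x_i)\le5d\iota\Big\}.$$
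The sets $\mathcal C_k$ decrease with $k$. Taking a maximum over the empty set to be zero, put
$$u_k(x,s')=\max\Big\{\max_{\vartheta\in\mathcal C_k}P_\vartheta(s'|x),\ \frac{\|\phi(x,s')\|_1}{dK}\Big\},\qquad J_k(x)=\sum_{s'}\frac{\phi(x,s')\phi(x,s')^\top}{u_k(x,s')}.$$
States with $\phi(x,s')=0$ are omitted from all sums. Finally, put
$$\Lambda_k=I+\sum_{i<k}J_i(x_i),\qquad t_k(x)=\operatorname{tr}\big(\Lambda_k^{-1}J_k(x)\big),\qquad \bar t_k=\min\{1,t_k\},\qquad \gamma=90d\iota.$$

**Lemma 5.**

(a) $\mathbb E\sum_k\ell_k(\theta_h^\star,x_k)\le3d\iota$, and $\Pr(\theta_h^\star\notin\mathcal C_k)\le1/K$ for every $k$.

(b) $\mathbb E\sum_k\sum_\theta q_k(\theta)\,\ell_k(\theta_h,x_k)\le18d\iota$.

(c) $\sum_k\bar t_k(x_k)\le4d\iota$.

(d) For all $\vartheta,\vartheta'\in\mathcal C_k$ and all $x$,
$$\|\vartheta-\vartheta'\|_{J_k(x)}^2\le\min\{2,\ 8\ell_k(\vartheta,x)+8\ell_k(\vartheta',x)\},\qquad\|\vartheta-\vartheta'\|_{\Lambda_k}^2\le\gamma.$$

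**Step 3: bounding one transition.** Drop $k$ and the argument $x$. Let $v=V_{h+1}-\bar P_hV_{h+1}(x)$, so that $|v|\le H$. Let
$$\mathcal E=\{\theta_h,\theta_h'\in\mathcal C\},\qquad\Gamma=\mathbf 1_{\mathcal E}\,\|\theta_h-\theta_h'\|_J^2.$$

Suppose $\mathcal E$ holds. For each $s'$, either $u(s')=\|\phi(s')\|_1/(dK)$, or $u(s')=P_\vartheta(s')$ for some $\vartheta\in\mathcal C$. In the second case, Lemma 5(d) gives
$$u(s')\le2P_{\theta'}(s')+\frac{(u(s')-P_{\theta'}(s'))^2}{u(s')}\le2P_{\theta'}(s')+\gamma\,\frac{\|\phi(s')\|_{\Lambda^{-1}}^2}{u(s')}.$$
Since $\sum_{s'}\|\phi(s')\|_1=d$, it follows that
$$\sum_{s'}u(s')v(s')^2\le2P_{\theta'}v^2+H^2(\gamma t+1/K).$$
Lemma 5(d) also gives $\Gamma\le\gamma t$. By Cauchy–Schwarz,
$$|(P_\theta-P_{\theta'})v|\le\Big(\Gamma\sum_{s'}u(s')v(s')^2\Big)^{1/2}\le\sqrt{2\Gamma\,P_{\theta'}v^2}+H(\gamma t+1/K).$$
The left side never exceeds $H$, because $V_{h+1}$ takes values in $[0,H]$. We may therefore replace $t$ by $\bar t$, and use the bound $H$ outside $\mathcal E$. By Lemma 5(a), $\Pr(\mathcal E^c)\le2/K$.

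Averaging over $\theta'$ turns $P_{\theta'}v^2$ into $\operatorname{Var}_{\bar P_h}(V_{h+1})$. Sum over $k$ and $h$, and apply Cauchy–Schwarz and Lemma 5(c). This gives
$$\Xi\le\sqrt{2A\mathcal V}+H^2(4\gamma d\iota+3),\qquad A:=\sum_{k,h}\mathsf E_{k,h}\Gamma.\tag{7}$$

**Step 4: averaging over the players.** We claim that
$$A\le CH(d+\kappa d^2)\iota^3.\tag{8}$$
Fix $h$ and $\mathcal D_{k-1}$. If $q_k(\theta_h\in\mathcal C_k)=0$, then $\Gamma=0$ almost surely, and we set $\bar\ell_k=0$. Otherwise, condition $q_k$ on $\theta_h\in\mathcal C_k$. Under this conditional law, let $\bar\theta$ and $\Sigma$ be the mean and covariance of $\theta_h$, and let $\bar\ell_k(x)$ be the mean of $\ell_k(\theta_h,x)$.

Because $0\le\ell_k\le2$,
$$\bar\ell_k(x)\le\sum_\theta q_k(\theta)\,\ell_k(\theta_h,x)+2q_k(\theta_h\notin\mathcal C_k).$$
Lemma 5(a,b) then gives
$$\mathbb E\sum_k\bar\ell_k(x_k)\le18d\iota+2.\tag{9}$$
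By Jensen's inequality and Lemma 5(d), every $\vartheta\in\mathcal C_k$ satisfies
$$\|\vartheta-\bar\theta\|_J^2\le\min\{2,\ 8\ell_k(\vartheta,x)+8\bar\ell_k(x)\},\qquad\|\vartheta-\bar\theta\|_\Lambda^2\le\gamma.\tag{10}$$
In particular, $\operatorname{tr}(J\Sigma)\le16\bar\ell_k(x)$.

Write $F(\theta)=\mathbf 1\{\theta_h\in\mathcal C_k\}\|\theta_h-\bar\theta\|_J^2$, so that $\Gamma\le2F(\theta)+2F(\theta')$. The pair $(\theta',x)$ has the law of $(\theta^\star,x_k)$. Hence (9), (10) and Lemma 5(a) give $\sum_k\mathsf E_{k,h}F(\theta')\le Cd\iota$.

To bound $F(\theta)$, define
$$W=\Sigma+\kappa\gamma\Lambda^{-1},\qquad Z(\theta)=\mathbf 1\{\theta_h\in\mathcal C_k\}\,W^{-1/2}(\theta_h-\bar\theta)(\theta_h-\bar\theta)^\top W^{-1/2}.$$
Then $\mathbb E_{q_k}Z\preceq I$. By (10), $\|Z\|\le1/\kappa$. Lemma 2 and Markov's inequality give
$$\Pr\big(\|S_h(x)\|>2+2\iota\big)\le de^{-\iota}\le1/K.$$
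The conditional mean of $F(\theta)$ given $x$ equals
$$\operatorname{tr}\big(W^{1/2}JW^{1/2}S_h(x)\big)\le\|S_h(x)\|\operatorname{tr}(JW)\le\|S_h(x)\|\big(16\bar\ell_k+\kappa\gamma t_k\big).$$
It is also at most $2$. Using the latter bound when $t_k>1$ or $\|S_h(x)\|>2+2\iota$, we obtain
$$\mathsf E_{k,h}F(\theta)\le\mathsf E_{k,h}\big[(2+2\iota)(16\bar\ell_k+\kappa\gamma\bar t_k)+2\bar t_k\big]+2/K.$$
Summing with (9) and Lemma 5(c) proves (8).

**Step 5: combining the bounds.** Substituting (6) into (7) gives
$$\Xi\le2H\sqrt{AK}+2\sqrt{AH\,\Xi}+Cd^2H^2\iota^2.$$
Since $2\sqrt{AH\,\Xi}\le\Xi/2+2AH$, we get
$$\Xi\le4H\sqrt{AK}+4AH+Cd^2H^2\iota^2.$$
Together with (5) and (8), this proves part (a).

**Step 6: removing the prior.** Each prior gives an algorithm, and hence a vector of expected regrets indexed by $\theta^\star\in\mathcal N$. Let $\mathcal R$ be the convex hull of these vectors.

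Suppose $\mathcal R$ misses the orthant $\{r:\max_\theta r_\theta\le B+1\}$. A separating hyperplane then gives a prior $q$ with $\langle q,r\rangle\ge B+1$ for all $r\in\mathcal R$. This contradicts part (a). So some finite mixture of the algorithms has expected regret at most $B+1$ at every point of $\mathcal N$.

Now take any $\theta^\star\in\Theta$. Some point of $\mathcal N$ has kernels within $1/(H^3K^2)$ of those of $\theta^\star$ in $\ell_1$ distance, at every $x$ and $h$. Policies in $\Pi_n$ have episode payoffs in $[-H^2,H]$. Changing the model therefore changes each relevant value by at most $1/K^2$, and each gap by at most $2/K^2$.

The two laws of the $K$ trajectories are within total variation $1/(2H^2K)$, and the regret lies in $[0,2H^2K]$. The expected regret thus changes by at most $3$. This proves part (b). ∎

#### A.2.1 Proof of Lemma 1

Consider the compact convex set of triples $(\pi,\bar P,b)$ with $\pi^n,b^{n,\theta}\in\Pi_n$. Map each triple to all triples $(\pi',\bar P',b')$ in this set that satisfy two conditions:

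- each $b'^{\,n,\theta}$ is optimal at every state and step against $\pi^{-n}$ in $P_\theta$;
- $\pi'$ and $\bar P'$ satisfy (2), with the right sides computed from the original triple.

After multiplication by the probabilities of the conditioning events, the equations (2) are linear in $(\pi',\bar P')$ and have continuous coefficients. The first condition asks for maximizers of concave one-step objectives that depend continuously on $\pi$. So the correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point.

For the second claim, argue by induction on $h$. Under each of the laws, $s_1\sim\rho$. If $s_h$ has a common law, then by (2) the conditional law of $\mathbf a_h$ is $\pi_h(\cdot|s_h)$ under all of them. The conditional law of $s_{h+1}$ given $x_h$ is $\bar P_h(\cdot|x_h)$ under $\mathbb Q_n$, by definition. The same holds under $\mathbb Q_0$ by (2), since there $\mathbf a_h$ is independent of $\theta$ given $s_h$. ∎

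#### A.2.2 Proof of Lemma 2

If $\kappa=1$, then $\|S_h\|\le1$ and the claim is immediate. Expectations without a subscript below refer to the common law from Lemma 1.

**The case $\kappa=H/N$.** Define
$$S_h^-(s)=\frac1N\sum_n\mathbb E_n[Z\mid s_h=s],$$
so that $S_1^-=\mathbb E_qZ\preceq I$.

Under $\mathbb Q_n$, the other players' actions are independent of $(\theta,a_h^n)$ given $s_h$. Thus $\frac1N\mathbb E_n[Z\mid x_h]$ depends only on $(s_h,a_h^n)$. Given $s_h$, these $N$ matrices are independent, their norms are at most $1/H$, and their means sum to $S_h^-(s_h)$. For $0<\lambda<H$, Lemma 3 gives
$$\mathbb E\operatorname{tr}e^{\lambda S_h}\le\mathbb E\operatorname{tr}e^{f(\lambda)S_h^-},\qquad f(\lambda)=H(e^{\lambda/H}-1)\le\Big(\frac1\lambda-\frac1H\Big)^{-1}.$$

Under $\mathbb Q_n$, the next state is independent of $\theta$ given $x_h$. The law of $(x_h,s_{h+1})$ does not depend on $n$. Hence
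$$S_{h+1}^-(s_{h+1})=\mathbb E[S_h(x_h)\mid s_{h+1}].$$
Convexity of $\operatorname{tr}\exp$ gives $\mathbb E\operatorname{tr}e^{\lambda S_{h+1}^-}\le\mathbb E\operatorname{tr}e^{\lambda S_h}$.

Alternate the two inequalities backwards from step $h$, starting with $\lambda=1/2$. Each of the at most $H$ applications of $f$ lowers $1/\lambda$ by at most $1/H$. So $\lambda$ never exceeds $1$, and
$$\mathbb E\operatorname{tr}e^{S_h/2}\le\operatorname{tr}e^{\mathbb E_qZ}\le ed.$$

**The case of perfect recall, $\kappa=1/N$.** A pair $x_h$ of positive probability determines the path leading to it, and
$$\mathbb Q_n(\theta\mid x_h)=q(\theta)\prod_{i\le h}\frac{b_i^{n,\theta}(a_i^n|s_i)}{\pi_i^n(a_i^n|s_i)}.$$
Draw independent types $\theta^1,\dots,\theta^N\sim q$, let player $n$ follow $b^{n,\theta^n}$, and use the kernels $\bar P$. In this experiment, the joint probability of these types and this path is
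$$\mathbb Q_0(x_h)\prod_n\mathbb Q_n(\theta^n\mid x_h).$$
These numbers sum to one, so they describe the entire law. Consequently,
$$S_h(x_h)=\mathbb E\Big[\frac1N\sum_nZ(\theta^n)\ \Big|\ x_h\Big].$$
Jensen's inequality and Lemma 3 with $a=1$ give
$$\mathbb E\operatorname{tr}e^{S_h/2}\le\operatorname{tr}\exp\big((e^{1/2}-1)\,\mathbb E_qZ\big)\le ed.\qquad∎$$

#### A.2.3 Proof of Lemma 5

**(a)** We use the standard Hellinger supermartingale; see Foster et al. (2021). Let $s_k'$ be the state following $x_k$, and put
$$Y_k=\sqrt{\widehat P_k(s_k'|x_k)\big/P_{\theta^\star}(s_k'|x_k)}.$$
Given $\theta^\star$ and everything up to $x_k$, the mean of $Y_k$ is
$$1-\ell_k(\theta_h^\star,x_k)/2\le e^{-\ell_k(\theta_h^\star,x_k)/2}.$$
The product of the predictive probabilities $\widehat P_k(s_k'|x_k)$ is the average likelihood over $\mathcal N_h$. Hence $\prod_kY_k^2\ge1/|\mathcal N_h|$, and
$$\mathbb E\exp\Big(\frac12\sum_k\ell_k(\theta_h^\star,x_k)\Big)\le|\mathcal N_h|^{1/2}\le e^{3d\iota/2}.$$
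Jensen's inequality gives the first claim. Markov's inequality bounds the probability in the second by $e^{-d\iota}\le1/K$.

**(b)** Given $\mathcal D_{k-1}$, let $\nu$ be the joint law of $(\theta_h^\star,x_k)$, and let $\nu'$ be the product of its marginals. The variational formula for the KL divergence and the bound $e^{-z}\le1-z/2$ on $[0,1]$ give
$$-\tfrac12\mathbb E_\nu\ell_k\le\mathsf{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^{-\ell_k/2}\le\mathsf{KL}(\nu\|\nu')-\tfrac14\mathbb E_{\nu'}\ell_k.$$
Thus $\mathbb E_{\nu'}\ell_k\le2\mathbb E_\nu\ell_k+4\,\mathsf{KL}(\nu\|\nu')$. By the chain rule for mutual information,
$$\sum_kI(\theta_h^\star;x_k\mid\mathcal D_{k-1})\le I(\theta_h^\star;\mathcal D_K)\le3d\iota.$$
Combining this with (a) proves (b).

**(c)** This is the elliptical potential argument of Abbasi-Yadkori et al. (2011). We have
$$\operatorname{tr}J_k(x)\le dK\sum_{s'}\|\phi(x,s')\|_1=d^2K,$$
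so $\log\det\Lambda_{K+1}\le d\log(1+dK^2)\le2d\iota$. Also $\det\Lambda_{k+1}\ge(1+t_k(x_k))\det\Lambda_k$. The claim follows from $\min\{1,t\}\le2\log(1+t)$.

**(d)** Both $P_\vartheta$ and $P_{\vartheta'}$ are at most $u_k$. Therefore
$$\|\vartheta-\vartheta'\|_{J_k(x)}^2=\sum_{s'}\frac{(P_\vartheta-P_{\vartheta'})^2}{u_k}\le\min\big\{\|P_\vartheta-P_{\vartheta'}\|_1,\ 4D^2(P_\vartheta,P_{\vartheta'})\big\}.$$
The triangle inequality for $D$ gives the first claim. Both parameters belong to every earlier set $\mathcal C_i$. Summing the first claim over $i<k$ gives
$$\|\vartheta-\vartheta'\|_{\Lambda_k}^2\le4d+80d\iota\le\gamma.\qquad∎$$

### A.3 Proof of Theorem 2

Draw $\sigma$ uniformly. Let $Y$ consist of the $K$ trajectories and the learner's internal randomness, so that $\widehat\pi$ is a function of $Y$. It suffices to bound the gap on average over $\sigma$. We use two lemmas.

**Lemma 6 (an independent proxy for the truth).** Consider a coin game. Suppose that for each $(i,j)$, in every episode and under every policy, the probability that the index equals $i$ and $\xi_j\ne0$ is at most $\alpha$. Let $\Delta=1/(8\sqrt{\alpha K})$. Then one can construct a uniform sign array $\omega$ that is **independent of $Y$** and satisfies $\mathbb E\,d_{\rm Ham}(\sigma,\omega)\le Mp/4$.

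**Lemma 7 (unnoticed voting).** Consider one coordinate of the voting game. There is a randomized rule that chooses $v_h\in\{\pm1\}$ from a sign $w$ and the past noisy votes $z_l=v_l+\zeta_l$, $l<h$, with the following properties.

(a) If $w$ is uniform, then $v_h$ is uniform and independent of $(z_1,\dots,z_{h-1})$.

(b) If $U'$ is an independent sum of $(N-1)L$ independent uniform signs, then
$$\mathbb E\Big[\operatorname{clip}\Big(\frac{U'+\sum_hz_h}R\Big)\ \Big|\ w\Big]=gw\qquad\text{for a number }g\ge\frac1{32}\sqrt{L/N}.$$

**Step 1: the guessing game.** Take $\alpha=1/(Mp)$, so that $\Delta=\frac18\sqrt{Mp/K}\le1/2$. The deviation gain of player $n$ is $M\Delta\Pr(a^n\ne\sigma_{ij})$.

The guess drawn from $\widehat\pi$ is independent of $\omega$, so it differs from $\omega_{ij}$ with probability $1/2$. By Lemma 6, it differs from $\sigma_{ij}$ with probability at least $1/4$. Hence
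$$\mathbb E\,\mathsf{Gap}(\widehat\pi)\ge\frac{M\Delta}4=\frac1{32}\sqrt{\frac{pM^3}K}.\tag{11}$$

**Step 2: a deviation in the voting game.** Take $\alpha=1/M$, so that $\Delta=\frac18\sqrt{M/K}$. The assumption on $K$ gives
$$M\Delta p\le\frac1{8N}.\tag{12}$$
In particular, the coin means are valid.

Let $\widehat\pi$ be Markov, and fix a player $n$. Let $\tau_h(s)$ be the total variation distance between the uniform law and the law of the other players' votes under $\widehat\pi_h(\cdot|s)$. After seeing the index $i$, player $n$ deviates as follows.

- It votes by Lemma 7, independently in each coordinate $j$. It uses $w_j=\chi_n\omega_{ij}$ if $\chi_n\neq0$, and $w_j=\omega_{ij}$ otherwise.
- At state $s$ and step $h$, it bets on an event whose probability under $\widehat\pi_h(\cdot|s)$ exceeds its uniform probability by $\tau_h(s)$.

The vector $z_h=v_h^n+\zeta_h$ can be recovered from consecutive tallies and the others' votes. So, given $(Y,\sigma,\omega)$, this is a history-dependent strategy against Markov opponents. By the Bellman optimality inequality, its value is at most $V_n^{\star,\widehat\pi^{-n}}$.

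**Step 3: the value of the bets.** The process $(v_h^n,z_h)_h$ is generated from $w$, the noise and private randomness. It does not depend on the other players' actions. By Lemma 6, the vector $w$ is uniform given $(Y,i)$.

The state $s_h$ and the other players' actions at step $h$ are functions of $Y$, $i$, $z_1,\dots,z_{h-1}$ and independent randomness. Lemma 7(a) therefore shows that $v_h^n$ is uniform and independent of those actions. By (P2), the expected payments made by player $n$ are zero. By (P1), its expected receipts are
$$\tau:=\sum_{h\le L}\mathbb E\,\tau_h(s_h).$$
Its expected reward from the voting steps is thus $L/2+\tau/(2N)$. If $\chi_n=0$, its total expected reward is at least $(L+M)/2$.

**Step 4: the value of the votes.** Suppose $\chi_n\ne0$. Generate $(Y,\sigma,\omega,i)$ and the entire process $(v_h^n,z_h)_h$ first. Then, step by step, generate the others' votes in a maximal coupling with a fresh uniform array. The fresh arrays are independent of one another and of everything generated first.

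Let $\xi'$ be the value of $\xi$ computed from the fresh arrays. A union bound gives $\Pr(\xi\ne\xi')\le\tau$. Lemma 7(b) gives
$$\mathbb E[\xi'\mid Y,\sigma,\omega,i]=g\chi_n\omega_i.$$
Lemma 6 gives $\mathbb E\langle\sigma_i,\omega_i\rangle\ge p/2$. Hence
$$\chi_n\mathbb E\langle\sigma_i,\xi\rangle\ge gp/2-2p\tau.$$
Adding the rewards from the two phases and using (12),
$$\mathbb EV_n^{\star,\widehat\pi^{-n}}\ge\frac{L+M}2+\frac{M\Delta pg}4+\tau\Big(\frac1{2N}-M\Delta p\Big)\ge\frac{L+M}2+\frac{M\Delta pg}4.$$

**Step 5: combining the bounds.** At least two thirds of the players have $\chi_n\ne0$. By (4),
$$\mathbb E\,\mathsf{Gap}(\widehat\pi)\ge\frac{M\Delta pg}6\ge\frac p{1536}\sqrt{\frac{M^3L}{NK}}.\tag{13}$$

For Markov policies, choose $L=\min\{M,\lceil N/2\rceil\}$. Then $L/N\ge\frac15\min\{1,H/N\}$.

For history-dependent policies, choose $L=1$. Only the first action then affects rewards or transitions. Every policy has the same gap as a Markov policy with the same first step, so (13) applies with $L/N=1/N$. The same observation applies to (11).

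In each case, use whichever of the two games gives the larger bound. Since $p\ge d/4$ and $M\ge H/5$, the theorem follows. ∎

#### A.3.1 Proof of Lemma 6

Two coins with means $\mu,\mu'\in[-1/2,1/2]$ have KL divergence at most $\frac43(\mu-\mu')^2$. Flipping one entry $\sigma_{ij}$ changes a coin mean by at most $2\Delta$, and only when the index is $i$ and $\xi_j\ne0$. By the chain rule, the two resulting laws of $Y$ have divergence at most
$$\alpha K\cdot\tfrac{16}3\Delta^2=\tfrac1{12}.$$
By convexity, the conditional mutual information between $\sigma_{ij}$ and $Y$, given all other entries, is at most $1/12$. The entries are independent, so
$$I(\sigma;Y)\le\sum_{i,j}I\big(\sigma_{ij};Y\mid\sigma_{-(i,j)}\big)\le Mp/12.$$
Apply Lemma 4 to the conditional law of $\sigma$ given $Y$. The resulting $\omega$ is uniform given $Y$, and hence independent of it. Jensen's inequality gives
$$\mathbb E\,d_{\rm Ham}(\sigma,\omega)\le\sqrt{\tfrac{Mp}2\,I(\sigma;Y)}\le Mp/4.\qquad∎$$

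#### A.3.2 Proof of Lemma 7

Let $\mathbb E_{\rm u}$ refer to the law under which the votes $v_h$ are independent uniform signs. Under this law, $z_h$ is a sum of $N+1$ independent signs. By symmetry,
$$\mathbb E_{\rm u}[v_h\mid z_1,\dots,z_L]=\frac{z_h}{N+1}.\tag{14}$$
Define $m_0=0$ and
$$\eta_h=\tfrac12\mathbf 1\{|m_{h-1}|\le\tfrac12\},\qquad m_h=m_{h-1}+\frac{\eta_hz_h}{N+1}.$$
Then $|m_h|\le1$. The rule votes uniformly if $\eta_h=0$, and otherwise uses
$$\Pr(v_h=v\mid w,z_1,\dots,z_{h-1})=\frac{1+w(m_{h-1}+\eta_hv)}{2(1+wm_{h-1})}.$$

We claim that, given $w$, the law of $(z_1,\dots,z_h)$ has density $1+wm_h$ with respect to the uniform-vote law. If this holds at step $h-1$, then $(z_1,\dots,z_{h-1},v_h,\zeta_h)$ has density
$$1+w(m_{h-1}+\eta_hv_h).\tag{15}$$
Conditioning on $(z_1,\dots,z_h)$ and using (14) proves the claim at step $h$. Averaging (15) over $w$ gives density one, which proves (a).

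For (b), let $X$ be the clipped variable in the statement. By symmetry, $\mathbb E_{\rm u}X=0$. So $\mathbb E[X\mid w]=gw$, where by (14)
$$g=\mathbb E_{\rm u}[m_LX]=\sum_h\mathbb E_{\rm u}[\eta_hv_hX].$$
Let $U_h=U'+\sum_lz_l-v_h$. Under the uniform-vote law, $v_h$ is independent of $(\eta_h,U_h)$. The function $\operatorname{clip}$ is nondecreasing and $U_h$ is an integer, so
$$\mathbb E_{\rm u}[\eta_hv_hX]\ge\frac1{2R}\Pr\nolimits_{\rm u}\big(|m_{h-1}|\le\tfrac12,\ |U_h|<R\big).$$
We have $\mathbb E_{\rm u}m_{h-1}^2\le(L-1)/(4(N+1))\le1/8$ and $\mathbb E_{\rm u}U_h^2\le2NL$. By Chebyshev's inequality, the probability above is at least $1-\frac12-\frac29\ge\frac14$. Finally, $R\le4\sqrt{NL}$, so
$$g\ge\frac L{8R}\ge\frac1{32}\sqrt{L/N}.\qquad∎$$

### A.4 Proof of Proposition 1

Use a coin game with $L=1$ and $\Delta=\frac18\sqrt{M/K}$, so that $p\Delta\le1/2$. Each player chooses $a^n\in\{\pm1\}^p$, and $\xi$ is the coordinatewise product of these vectors. All players receive the final reward $(1+y)/2$ per step. Any pure policy that produces $\xi=\sigma_i$ maximizes the common reward, and is therefore an NE.

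Let $\widehat\pi$ be pure. At each initial state, every player can unilaterally make $\xi$ equal to $\sigma_i$. Each player's deviation gain is thus $M\Delta$ times the expectation of $d_{\rm Ham}(\xi,\sigma_i)$, where $\xi$ is the vector produced by $\widehat\pi$.

Apply Lemma 6 with $\alpha=1/M$. The vector $\xi$ is independent of $\omega$, so $\mathbb E\,d_{\rm Ham}(\xi,\omega_i)=p/2$. The triangle inequality gives $\mathbb E\,d_{\rm Ham}(\xi,\sigma_i)\ge p/4$. Hence
$$\mathbb E\,\mathsf{Gap}(\widehat\pi)\ge\frac{M\Delta p}4=\frac p{32}\sqrt{\frac{M^3}K}\ge cd\sqrt{\frac{H^3}K}.\qquad∎$$
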